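# Semiparametric efficiency for continuously indexed spatio-temporal processes with a rough temporal trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a partially linear model with Gaussian spatio-temporal errors, Liu, Chu, Zhu and Wang (2021) obtained root-$N$ asymptotically normal estimates of the regression and covariance parameters when the temporal trend has two bounded derivatives. We study how far this requirement can be lowered, assuming short-range dependence and identifiability. For fixed designs, we obtain the same limit law at every Hölder order above $1/4$, and this exponent cannot be lowered in general. Our main finding is that the barrier disappears when the sites are visited in random order. Suppose that the covariates are bounded and known under every ordering, and that reordering changes the covariates and covariances in a nondegenerate way. Then the regression coefficients and all covariance parameters except the nugget are root-$N$ estimable for every bounded trend. Over any prescribed compact class of continuous trends, we construct an asymptotically normal estimator. For well-separated sampling times, its variance is the exact local minimax bound at every Hölder order below $1/4$. For temporally stationary errors observed at many sites in many short rounds, the bound for the non-nugget covariance parameters is the same as if the trend were known.

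*AMS subject classifications:* primary 62M30; secondary 62G20, 62H11.

*Keywords:* Local asymptotic minimaxity; Partially linear model; Randomized design; Spatio-temporal statistics.

## 1. Introduction

In this paper, we ask how regular a temporal trend must be for the parametric part of a continuously indexed spatio-temporal model to be estimated efficiently. A motivating example is a roving sensor that records one site at a time. No two measurements are simultaneous, so the trend cannot be removed exactly by comparing sites. Its rapid fluctuations may then be mistaken for dependence in the errors.

Liu et al. [12] modeled such data by a partially linear mean and a locally stationary Gaussian error process. Their Theorem 1 states that a profile likelihood has a root-$N$ consistent and asymptotically normal local maximizer if the trend has a bounded second derivative. Chu et al. [6] studied the likelihood of detrended geostatistical data. For time series, Shao and Yang [15] proved oracle efficiency for ARMA parameters after spline detrending, and Krivobokova et al. [11] estimated the mean and autocovariance jointly under Sobolev smoothness above $1/2$.

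Sharper results are available for independent errors. Difference-based methods estimate the linear part efficiently [19]. For the error variance, however, the root-$N$ rate is lost below Hölder order $1/4$ on a regular design [20]. Random design improves the slower rates but does not move this threshold; see Shen et al. [16] and Aronow and Lopatto [1], and also Dobriban et al. [9] for higher dimensions. These results suggest that $1/4$ is the limit for covariance parameters in general.

We first confirm this for fixed designs, lowering the smoothness in [12] from $2$ to any order above $1/4$. Our main contribution is to pass this limit by randomizing the order of the sites. Under short-range dependence, identifiability and a nondegenerate randomization, with bounded covariates known under every ordering, we prove the following for all parameters except the nugget.

- Boundedness of the trend suffices for the root-$N$ rate.
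- Any prescribed modulus of continuity suffices for asymptotic normality, with a variance given by an explicit projection formula.
- For well-separated times, that variance is optimal at every Hölder order below $1/4$.

We also give designs in which the non-nugget covariance parameters are estimated as precisely as with a known trend. With the same sites and times in a deterministic order, they have no uniformly root-$N$ consistent estimator.

Several ideas are borrowed. Randomization as protection against trends goes back to Fisher [10], and Robins and Ritov [14] showed that a known randomization can substitute for smoothness. Borusyak and Hull [3, 4] recentered linear moment conditions by averaging over counterfactual assignments, and studied the optimal choice of such conditions. Our equation for the regression coefficients is of this kind. A random rough mean that imitates noise is used in [20], and efficient scores as projections are classical [2]. To our knowledge, the efficient recentering of the quadratic covariance score and the matching bound are new.

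Section 2 describes the model and the estimators, and Section 3 gives their asymptotic properties and the lower bound. Section 4 concerns the choice of design. The regularity conditions and all proofs are in Appendix A.

## 2. Model and estimation

### 2.1. Spatio-temporal semiparametric model

Following [12], let

$$y(s,t)=x(s,t)^\top\beta+f(t)+\varepsilon(s,t),\qquad s\in[0,1]^d,\ t\in[0,1],$$

where $\beta\in\mathbb R^p$, $f$ is an unknown nonrandom function, and $\varepsilon$ is a centered Gaussian process with covariance parameter $\theta\in\Theta\subset\mathbb R^q$.

Fix times $t_1\le\dots\le t_N$, a list of sites $a_1,\dots,a_N$ with repetitions allowed, and a partition of $\{1,\dots,N\}$ into *strata*. Let $\sigma$ be uniform over the permutations that preserve each stratum. The $i$th observation is taken at time $t_i$ and site $s_i=a_{\sigma(i)}$. A stratum may be, for example, one round of a roving sensor. Singleton strata give a *fixed design*. We observe $\sigma$ and

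$$y=X\beta+\boldsymbol f+\varepsilon,\qquad \varepsilon\mid\sigma\sim\mathcal N(0,\Gamma(\theta)),\qquad \boldsymbol f=(f(t_1),\dots,f(t_N))^\top. \tag{1}$$

Row $i$ of $X$ depends on $\sigma$ only through $\sigma(i)$, and $\Gamma_{ij}$ only through $\sigma(i)$ and $\sigma(j)$. We assume that $X$ and the map $\Gamma(\cdot)$ are known for every possible $\sigma$. Averaging over $\sigma$ is denoted by $\mathrm E_\sigma$.

Write $\theta=(\psi,\tau)$, where $\tau$ is the nugget variance, so that $\Gamma(\theta)-\tau I$ depends only on $\psi$. If there is no nugget, then $\psi=\theta$ and all references to $\tau$ are dropped. Let $\eta=(\beta,\theta)$ and $\Omega=\Gamma^{-1}$. The first and second partial derivatives of $\Gamma$ in $\theta$ are denoted by $\Gamma_k$ and $\Gamma_{kl}$.

### 2.2. Corrected profile score estimation

Divide $\{1,\dots,N\}$ into $\lfloor N/m\rfloor$ consecutive blocks, each of size between $m$ and $2m$. These blocks are unrelated to the strata. Let $S$ be the projection that averages within blocks, and let $R=I-S$. Choose an integer $J$ and put $\mu=e^{-J^2}$.

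Let $\tilde e$ be the least squares residual of $y$ on $X$ and the block indicators. The pilot estimate $\tilde\theta=(\tilde\psi,\tilde\tau)$ minimizes

$$\|\Gamma(\vartheta)\|_F^2-2\tilde e^\top\Gamma(\vartheta)\tilde e,\qquad \vartheta\in\Theta\cap\mu\mathbb Z^q. \tag{2}$$

We use an $N\times p$ weight matrix $V$ and one symmetric $N\times N$ weight matrix $W_k$ for each coordinate of $\psi$, all evaluated at $\tilde\theta$. Define

$$\hat\beta=(V^\top RX)^{-1}V^\top Ry,\qquad \hat e=R(y-X\hat\beta),$$

and let $\hat\psi$ be the solution, within distance $\mu^{1/2}$ of $\tilde\psi$, of

$$\hat e^\top W_k\hat e=\operatorname{tr}\{RW_kR\,\Gamma(\hat\psi,\tilde\tau)\}\quad\text{for all }k. \tag{3}$$

The estimates are defined arbitrarily if the inverse or a unique solution fails to exist.

*Fixed design.* Here no coordinate is set aside as a nugget. We put $\psi=\theta$, write $\hat\theta=\hat\psi$, and take

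$$V=\Omega RX,\qquad W_k=\Omega\Gamma_k\Omega. \tag{4}$$

These are profile score equations as in [12], with the trace adjusted for detrending in the spirit of restricted maximum likelihood [7].

*Randomized design.* The leftover trend $r=R\boldsymbol f$ adds $r^\top W_kr$ to the left side of (3). For rough $f$ this can greatly exceed $N^{1/2}$. We therefore use weights that average to zero over $\sigma$. With $C_0$ from (C.1), start at $G^0=0$, $H_k^0=0$ and iterate

$$G^{j+1}=G^j+C_0^{-2}\,\mathrm E_\sigma\{\Omega(X-G^j)\},\qquad H_k^{j+1}=H_k^j+C_0^{-2}\,\mathrm E_\sigma\{\Omega(\Gamma_k-H_k^j)\Omega\}. \tag{5}$$

Then set

$$\begin{aligned}V&=\Omega(X-G^J)-\mathrm E_\sigma\{\Omega(X-G^J)\},\\ W_k&=\Omega(\Gamma_k-H_k^J)\Omega-\mathrm E_\sigma\{\Omega(\Gamma_k-H_k^J)\Omega\}.\end{aligned} \tag{6}$$

The centering removes the bias caused by $r$, and the iteration yields efficiency. The averages in (5) and (6) are taken to be exact; we do not study their numerical approximation.

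## 3. Asymptotic properties

### 3.1. Asymptotic framework

The design and the covariance function may depend on a stage $n$, with $N=N_n\to\infty$. As in the expanding distance framework [5], distances in space and time may be rescaled by factors $A_n$ and $B_n$. Local stationarity is not needed. For $0<\alpha\le1$ and $L>0$, let

$$\mathcal H(\alpha,L)=\{f:\ |f|\le L,\ |f(t)-f(t')|\le L|t-t'|^\alpha\}.$$

Fix $\eta_0=(\beta_0,\theta_0)$. A statement holds *uniformly over* $\mathcal F$ if it holds along every sequence of true values $(\beta,\theta,f)$ with $\theta\to\theta_0$ and $f\in\mathcal F$.

When $f$ is known, the limiting information for $\theta$ at $\theta_0$ is the matrix $\mathcal I_0$ with entries $\lim(2N)^{-1}\mathrm E_\sigma\operatorname{tr}(\Omega\Gamma_k\Omega\Gamma_l)$. For rough $f$, the relevant information is the matrix $\Sigma_n(\theta)$ defined, for $w=(w_1,w_2)\in\mathbb R^p\times\mathbb R^q$, by

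$$w^\top\Sigma_nw=\min_{g}\frac1N\mathrm E_\sigma\|\Omega^{1/2}(Xw_1-g)\|^2+\min_H\frac1{2N}\mathrm E_\sigma\Big\|\Omega^{1/2}\Big(\sum_kw_{2k}\Gamma_k-H\Big)\Omega^{1/2}\Big\|_F^2. \tag{7}$$

The minima are over vectors $g$ and symmetric matrices $H$ that do not depend on $\sigma$. In the coordinates $(\beta,\psi,\tau)$ we have $\Sigma_n=\operatorname{diag}(\Pi_n,\mathcal I_n,0)$. Its limit at $\theta_0$ is written $\Sigma=\operatorname{diag}(\Pi_*,\mathcal I_*,0)$.

Let $\bar X=X-\mathrm E_\sigma X$ and $\bar\Gamma(\psi)=\Gamma(\theta)-\mathrm E_\sigma\Gamma(\theta)$. Under (C.1), the quantity (7) is bounded above and below by constant multiples of

$$N^{-1}\mathrm E_\sigma\|\bar Xw_1\|^2+N^{-1}\mathrm E_\sigma\Big\|\sum_kw_{2k}\bar\Gamma_k\Big\|_F^2.$$

Thus a direction carries information precisely when its effect on the mean or covariance varies enough with the ordering.

### 3.2. Asymptotic normality and optimality

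Conditions (C.1)–(C.5) are listed in Appendix A. The default tuning is

$$m=\lceil\exp\{(\log N)^{1/2}\}\rceil,\qquad J=\lceil\log\log N\rceil. \tag{8}$$

**Theorem 1.** *Assume (C.1) and (C.2).*

*(i) For a fixed design satisfying (C.3), use (4) and (8). For every $\alpha>1/4$, uniformly over $\mathcal H(\alpha,L)$,*

$$N^{1/2}(\hat\beta-\beta,\ \hat\theta-\theta)\xrightarrow{D}\mathcal N\big(0,\operatorname{diag}(\Pi^{-1},\mathcal I_0^{-1})\big).$$

*(ii) For a randomized design satisfying (C.4), with $\Pi_*$ and $\mathcal I_*$ nonsingular, use (6). Uniformly over any class $\mathcal F$ for which (C.5) holds,*

$$N^{1/2}(\hat\beta-\beta,\ \hat\psi-\psi)\xrightarrow{D}\mathcal N\big(0,\operatorname{diag}(\Pi_*^{-1},\mathcal I_*^{-1})\big).$$

Part (i) gives the limit law of [12, Theorem 1]; the assumptions are compared in Appendix A. In part (ii), the single choice (8) covers every Hölder ball with $\alpha>0$ and every ball of functions of bounded variation. Any compact subset of $C[0,1]$ is covered if $J$ grows slowly enough.

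The next theorem shows that the variance in part (ii) is optimal. For $c\ne0$, let

$$v(c)=1/\min\{w^\top\Sigma w:\ c^\top w=1\}\in(0,\infty].$$

**Theorem 2.** *Assume (C.1), (C.4), $\min_i(t_{i+1}-t_i)\ge N^{-1-o(1)}$ and $0<\alpha<1/4$. Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing. For any estimators $T_n$ based on $(y,\sigma)$,*

$$\liminf_{n\to\infty}\ \sup_{\substack{\|\eta-\eta_0\|\le N^{-1/3}\\ f\in\mathcal H(\alpha,L)}}\mathrm E\,\ell\big(N^{1/2}|T_n-c^\top\eta|\big)\ \ge\ \mathrm E\,\ell\big(v(c)^{1/2}|Z|\big),$$

*where $Z\sim\mathcal N(0,1)$ and the right side means $\sup\ell$ if $v(c)=\infty$. If $c^\top\eta$ involves only $\theta$, no condition on the covariates is needed.*

Under the conditions of Theorem 1(ii), $(\hat\beta,\hat\psi)$ attains this bound for every linear function of $(\beta,\psi)$. For the nugget, $v(c)=\infty$, so its exclusion is unavoidable. For a fixed design, $\Sigma=0$, so the exponent in Theorem 1(i) cannot be lowered when the times are separated as above. The boundary case $\alpha=1/4$ is not addressed by Theorem 1(i) or Theorem 2.

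If only the rate is of interest, $f$ needs no regularity. Let $\check\beta=(\bar X^\top X)^{-1}\bar X^\top y$ and $\check e=y-X\check\beta$. Let $\Psi$ be the projection of $\Theta$ on the $\psi$ coordinates, and let $\check\psi$ minimize

$$\mathrm E_\sigma\|\bar\Gamma(\psi')\|_F^2-2\check e^\top\bar\Gamma(\psi')\check e,\qquad\psi'\in\Psi. \tag{9}$$

**Theorem 3.** *Assume (C.1) and that the entries of $X$ are uniformly bounded. Suppose that, for some $c_0>0$ and all $\psi',\psi''\in\Psi$,*

$$\mathrm E_\sigma\bar X^\top\bar X\succeq c_0NI,\qquad \mathrm E_\sigma\|\bar\Gamma(\psi')-\bar\Gamma(\psi'')\|_F^2\ge c_0N\|\psi'-\psi''\|^2.$$

*Then $\|\check\beta-\beta\|+\|\check\psi-\psi\|=\mathcal O_p(N^{-1/2})$ uniformly over $\{f:|f|\le L\}$.*

## 4. Selection of the sampling design

### 4.1. A design with no loss of information

Consider $M$ sites whose mutual distances, multiplied by $A_n$, are bounded away from zero. There are $B_n$ rounds, each a stratum in which every site is visited once. The times of round $b$ lie in $[(b-1)/B_n,(b-1+\omega_n)/B_n]$. Let the errors be stationary in time, so that

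$$\Gamma_{ij}=\gamma_n\big(s_i,s_j,B_n(t_i-t_j);\psi\big)+\tau1(i=j).$$

Stationarity in space is not assumed.

**Theorem 4.** *In this design, assume (C.1), $M\to\infty$, $B_n\to\infty$ and $\omega_n\to0$. At $\theta_0$, suppose that $\gamma_n(s,s',u;\psi)$ and its first derivatives in $\psi$ are uniformly equicontinuous in $u$ and bounded in absolute value by $\gamma_0(A_n\|s-s'\|)\gamma_1(|u|)$, with $\gamma_0,\gamma_1$ as in Lemma 1. If $\mathcal I_0$ exists and is nonsingular, then $\mathcal I_*$ exists and $\mathcal I_*^{-1}$ is the $\psi$-block of $\mathcal I_0^{-1}$.*

For example, take $\omega_n=1/\log N$ with equally spaced times within rounds, and let $\alpha<1/4$. If the sites are visited in any deterministic order, Theorem 2 rules out uniform root-$N$ estimation of every covariance parameter. If they are visited in random order and Theorem 1(ii) applies, then $\hat\psi$ attains the information bound for a known trend.

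### 4.2. The effect of small strata

With strata of bounded size, information can be lost, and (7) measures the loss. Suppose that each stratum has $2k$ sites forming $k$ pairs. The two errors in a pair share a random effect of variance $\psi$. All random effects and nugget errors are independent.

By convexity and symmetry, the optimal $H$ is block diagonal with blocks $hI+h'\mathbf 1\mathbf 1^\top$. Within a stratum, $\partial\Gamma/\partial\psi$ has eigenvalues $2$ and $0$, each $k$ times, and $h'$ removes the eigenvector $\mathbf 1$. Hence

$$\mathcal I_*=\min_h\frac1{4k}\Big\{\frac{(k-1)(2-h)^2}{(\tau+2\psi)^2}+\frac{kh^2}{\tau^2}\Big\},\qquad \mathcal I_*^{-1}=\frac{k}{k-1}(\tau+2\psi)^2+\tau^2.$$

The variance with a known trend is $(\tau+2\psi)^2+\tau^2$. Shuffling four observations at a time therefore restores the root-$N$ rate at less than twice that variance.

## Appendix A. Technical details

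For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual norms. For matrices, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\infty$ the largest absolute row sum. Constants $C$ do not depend on $n$, $\sigma$ or the parameters.

**(C.1)** $\Theta$ is compact and convex, with $\theta_0$ in its interior. The matrix $\Gamma$ is positive definite and twice continuously differentiable on $\Theta$. The norms $\|\Gamma\|_\infty$, $\|\Omega\|_\infty$, $\|\Gamma_k\|_\infty$ and $\|\Gamma_{kl}\|_\infty$ are bounded on $\Theta$ by a constant $C_0>1$, for all $n$ and $\sigma$.

**(C.2)** For some $c_0>0$ and all $\vartheta,\vartheta'\in\Theta$, $\mathrm E_\sigma\|\Gamma(\vartheta)-\Gamma(\vartheta')\|_F^2\ge c_0N\|\vartheta-\vartheta'\|^2$.

**(C.3)** $\mathcal I_0$ exists and is nonsingular. Also $X_{ij}=g_j(t_i)+\phi_{ij}$ with Lipschitz functions $g_j$. The matrix $\Phi=(\phi_{ij})$ satisfies $N^{-1}\Phi^\top\Omega(\theta_0)\Phi\to\Pi$ in probability, with $\Pi$ positive definite. One of the following holds.

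- (a) $\Phi$ is nonrandom, $\sum_i|\phi_{ij}|=\mathcal O(N^{1/2}\log N)$, and $\max_i(t_{i+1}-t_i)=\mathcal O(N^{-c_1})$ for some $c_1>0$.
- (b) $\Phi$ is independent of $\varepsilon$, and its rows are independent with mean zero and bounded variances.

**(C.4)** The entries of $X$ are uniformly bounded, and $\Sigma_n(\theta_0)\to\Sigma$.

**(C.5)** The class $\mathcal F$ is uniformly bounded, $m\le N$, and

$$\delta_n:=m^{-1/2}+\sup_{f\in\mathcal F}N^{-1/2}\|R\boldsymbol f\|\to0,\qquad J\to\infty,\qquad J^2=o\{\log(1/\delta_n)\}.$$

**Remarks.** By Lemma 1, the covariance conditions of [12] imply (C.1) near $\theta_0$ if the rescaled sampling points have bounded counts in unit cubes. Condition (C.2) is a global identifiability condition. If $\mathcal I_0$ is nonsingular, it holds for large $n$ on a small ball around $\theta_0$, which corresponds to the local statement in [12].

Condition (C.3), with option (a), follows from the assumptions of [12]. Their bound on all rearranged partial sums of $\phi_{ij}$ is equivalent to our bound on $\sum_i|\phi_{ij}|$, and their design and bandwidth conditions make all time gaps $o(N^{-1/8})$. Option (a) forces unbounded covariates, which is why we add option (b).

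To check (C.5), note that $\|R\boldsymbol f\|^2$ is at most the sum over blocks of the block size times the squared oscillation of $f$. The time spans of the blocks sum to at most one. By concavity,

$$\|R\boldsymbol f\|^2\le2L^2N(m/N)^{\min(2\alpha,1)},\qquad f\in\mathcal H(\alpha,L). \tag{10}$$

For functions of bounded variation the bound is $Cm$. At most $(N/m)^{1/2}$ blocks span more than $(m/N)^{1/2}$. So a bounded class with modulus of continuity $\omega$ satisfies $N^{-1}\|R\boldsymbol f\|^2\le\omega((m/N)^{1/2})^2+C(m/N)^{1/2}$. These bounds justify the examples following Theorem 1.

Below, $\lambda$ denotes a bound of the form $C^J$, where $C$ may change from line to line. Under (C.5),

$$\lambda\mu^a\to0,\qquad\delta_n\mu^{-a}\to0\quad\text{for every }a>0,\qquad N^{-1/2}\le\delta_n. \tag{11}$$

The first lemma uses the commutator argument of Sjöstrand [17].

**Lemma 1.** *Suppose that $\|\Omega\|_2\le C$ and that, for every $\sigma$, each unit cube contains at most $C$ of the points $(A_ns_i,B_nt_i)$. Suppose that the $(i,j)$ entries of $\Gamma$, $\Gamma_k$ and $\Gamma_{kl}$ are bounded in absolute value by $\gamma_0(A_n\|s_i-s_j\|)\gamma_1(B_n|t_i-t_j|)$. Here $\gamma_0,\gamma_1$ are bounded and nonincreasing, with $\int_0^\infty u^{d-1}\gamma_0(u)du<\infty$ and $\int_0^\infty\gamma_1(u)du<\infty$. Then the norm bounds in (C.1) hold.*

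**Proof.** Let $z_i\in\mathbb Z^{d+1}$ be the integer part of the $i$th rescaled point. The entries are bounded by $\varrho(z_i-z_j)$ for a summable function $\varrho$. This gives all bounds except the one for $\Omega$.

For $z\in\mathbb Z^{d+1}$ and $l\ge2$, let $\chi_z$ be diagonal with entries $(1-\|z_i-z\|_\infty/l)_+$, and put $\nu(u)=\max_z\|\chi_zu\|$. The restriction of $u$ to any cube of side $2l$ has Euclidean norm at most $C\nu(u)$.

Split $\Gamma=\sum_v\Gamma^{(v)}$ according to $z_i-z_j=v$. The commutator of $\chi_z$ with $\Gamma^{(v)}$ has at most $C$ nonzero entries in each row and column, each bounded by $\varrho(v)\min(1,\|v\|_\infty/l)$. Its nonzero columns lie in two cubes of side $2l$. Therefore

$$\|\chi_zu\|\le\|\Omega\|_2\|\Gamma\chi_zu\|\le C\nu(\Gamma u)+C\nu(u)\sum_v\varrho(v)\min(1,\|v\|_\infty/l).$$

Fix $l$ so large that the last term is at most $\nu(u)/2$. Then $\|u\|_\infty\le\nu(u)\le C\nu(\Gamma u)\le C\|\Gamma u\|_\infty$. □

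**Lemma 2.** *Assume (C.1) and bounded covariates. The following hold uniformly on $\Theta$ and in $\sigma$.*

*(a) The matrices $G^J$, $H_k^J$, $V$, $W_k$ of (5) and (6), and their first derivatives in the parameter, have $\|\cdot\|_\infty\le\lambda$.*

*(b) There are unique nonrandom $G^*$ and $H_k^*$ for which $V^*=\Omega(X-G^*)$ and $W_k^*=\Omega(\Gamma_k-H_k^*)\Omega$ have mean zero. These four matrices have Frobenius norm at most $CN^{1/2}$. They differ from $G^J,H_k^J,V,W_k$, respectively, by at most $C\rho^JN^{1/2}$ in that norm, where $\rho=1-C_0^{-4}$.*

*(c) $\Sigma_n$ is Lipschitz on $\Theta$, uniformly in $n$, and*

$$N\Pi_n=\mathrm E_\sigma V^{*\top}X=\mathrm E_\sigma V^{*\top}\Gamma V^*,\qquad 2N(\mathcal I_n)_{kl}=\mathrm E_\sigma\operatorname{tr}(W_k^*\Gamma_l)=\mathrm E_\sigma\operatorname{tr}(W_k^*\Gamma W_l^*\Gamma).$$

**Proof.** Each step of (5), and of its derivative, multiplies the current norm bound by at most a constant and adds a constant. This proves (a).

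The maps $G\mapsto\mathrm E_\sigma(\Omega)G$ and $\mathcal L:H\mapsto\mathrm E_\sigma(\Omega H\Omega)$ are self-adjoint for the Frobenius inner product, with spectra in $[C_0^{-2},C_0^2]$. Hence $G^*$ and $H_k^*$ exist, are unique, and have the stated size. They are the fixed points of (5), which contracts by the factor $\rho$. Since $V^*$ and $W_k^*$ are already centered, (b) follows.

The mean-zero conditions are the normal equations for (7), and they give the identities in (c). For $\|w\|\le1$, the minimizers in (7) have Euclidean or Frobenius norm at most $CN^{1/2}$. On that set the objective is uniformly Lipschitz in $\theta$, and hence so is its minimum. □

Call $\sigma'=\sigma\circ(i\,j)$ a *neighbor* of $\sigma$ if $i$ and $j$ are in the same stratum. In this paragraph and in Lemma 3, primes denote evaluation at $\sigma'$.

- A vector $u(\sigma)$ is *$a$-stable* if $\|u\|_\infty\le a$ and $\|u'-u\|_1\le a$ for all neighbors.
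- A square matrix $A(\sigma)$ is *$a$-stable* if its absolute row and column sums are at most $a$, and the absolute entries of $A'-A$ sum to at most $a$.

The product of an $a$-stable matrix and a $b$-stable matrix or vector is $2ab$-stable. Passing to a neighbor changes only two rows and columns of $\Gamma$, so $\Gamma$ and its derivatives are $C$-stable. So is $\Omega$, because $\Omega'-\Omega=-\Omega'(\Gamma'-\Gamma)\Omega$. For bounded covariates, the columns of $X$ are $C$-stable. By Lemma 2(a), $W_k$ and the columns of $V$ in (6) are $\lambda$-stable.

**Lemma 3.** *Assume (C.1).*

*(a) If $|F(\sigma')-F(\sigma)|\le a$ for all neighbors, then $\|F-\mathrm E_\sigma F\|_{L^k}\le C_kaN^{1/2}$ for every $k\ge1$. This applies to the trace of an $a$-stable matrix. With $2a^2$ in place of $a$, it applies to the inner product of two $a$-stable vectors.*

*(b) For bounded covariates, the weights (6) at a nonrandom parameter value satisfy, for every nonrandom $w\in\mathbb R^N$,*

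$$\mathrm E_\sigma\|V^\top w\|^2\le\lambda\|w\|^2,\qquad \mathrm E_\sigma(w^\top W_kw)^2\le\lambda\|w\|_\infty^2\|w\|^2.$$

**Proof.** Reveal $\sigma(1),\sigma(2),\dots$ in turn. The conditional laws given two possible values of $\sigma(i)$ can be coupled by one transposition within a stratum. The martingale increments of $F$ are thus at most $a$, and Azuma's inequality gives (a); see [13].

For (b), we use the spectral gap of random transpositions [8], which tensorizes over strata $\mathcal S$ to give

$$\operatorname{Var}F\le\sum_{\mathcal S}\frac1{2|\mathcal S|}\sum_{i<j,\ i,j\in\mathcal S}\mathrm E_\sigma\{F(\sigma\circ(i\,j))-F(\sigma)\}^2. \tag{12}$$

Fix a pair $D=\{i,j\}$ with complement $E$, and put $u=\Omega w$. Since $\Gamma u=\Gamma'u'$ and $\Gamma'_{EE}=\Gamma_{EE}$,

$$\Gamma_{EE}(u-u')_E=\Gamma'_{ED}u'_D-\Gamma_{ED}u_D.$$

The matrix $(\Gamma_{EE})^{-1}=\Omega_{EE}-\Omega_{ED}(\Omega_{DD})^{-1}\Omega_{DE}$ has bounded absolute row and column sums, because the $2\times2$ matrix $\Omega_{DD}$ has eigenvalues at least $C_0^{-1}$. Hence

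$$\|u'-u\|_1\le C\Delta,\qquad\Delta=|u_i|+|u_j|+|u_i'|+|u_j'|.$$

Only rows $i$ and $j$ of $X$ change, so

$$\|(X'-G^J)^\top u'-(X-G^J)^\top u\|\le\|(X'-G^J)^\top(u'-u)\|+\|(X'-X)^\top u\|\le\lambda\Delta.$$

With $Q=\Gamma_k-H_k^J$, the matrix $Q'-Q$ is supported on rows and columns $i,j$. Thus

$$|u'^\top Q'u'-u^\top Qu|\le|(u'-u)^\top Q'(u'+u)|+|u^\top(Q'-Q)u|\le\lambda\|w\|_\infty\Delta.$$

As $\sigma'$ has the same law as $\sigma$, we have $\mathrm E_\sigma\Delta^2\le8\,\mathrm E_\sigma(u_i^2+u_j^2)$. Substitute these bounds in (12) and use $\|u\|\le C_0\|w\|$. The result follows because $V$ and $W_k$ have mean zero. □

**Lemma 4.** *Under (C.1), (C.2) and (C.5), there is a constant $C_1$ such that $P(\|\tilde\theta-\theta\|\le C_1\mu)\to1$ uniformly over $\mathcal F$.*

**Proof.** Let $P_X$ project on the span of $X$ and the block indicators. Then $\tilde e-\varepsilon=(I-P_X)\boldsymbol f-P_X\varepsilon$, and $P_X$ has rank at most $N/m+p$. So $\|\tilde e-\varepsilon\|=\mathcal O_p(N^{1/2}\delta_n)$. Replacing $\tilde e$ by $\varepsilon$ changes (2) by $\mathcal O_p(N\delta_n)$, uniformly in $\vartheta$.

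After this replacement, (2) has mean

$$\mathrm E_\sigma\|\Gamma(\vartheta)-\Gamma(\theta)\|_F^2-\mathrm E_\sigma\|\Gamma(\theta)\|_F^2.$$

Its variance is $\mathcal O(N)$, by conditioning on $\sigma$ and applying Lemma 3(a). There are $\mathcal O(\mu^{-q})$ grid points, so the largest deviation from the mean is $\mathcal O_p(N^{1/2}\mu^{-q/2})$. By (11), both errors are $o_p(N\mu^2)$. Compare $\tilde\theta$ with the grid point nearest to $\theta$, where $\|\Gamma(\vartheta)-\Gamma(\theta)\|_F^2\le CN\mu^2$, and apply (C.2). □

**Lemma 5.** *Let $Z\sim\mathcal N(0,I)$ be independent of a vector $b$ and a symmetric matrix $A$. If $\|A\|_2\to0$ and $\|b\|^2+\|A\|_F^2/2\to v$ in probability, then $b^\top Z+(Z^\top AZ-\operatorname{tr}A)/2\xrightarrow{D}\mathcal N(0,v)$.*

**Proof.** In an eigenbasis of $A$, with eigenvalues $a_j$, the conditional characteristic function is

$$\prod_j(1-\mathrm iua_j)^{-1/2}\exp\Big\{-\frac{\mathrm iua_j}2-\frac{u^2b_j^2}{2(1-\mathrm iua_j)}\Big\}.$$

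Its logarithm is $-u^2v/2+o_p(1)$. Bounded convergence completes the proof. □

**Proof of Theorem 1.** By (10), condition (C.5) also holds in case (i). Write $(\Pi_\dagger,\mathcal I_\dagger)$ for $(\Pi,\mathcal I_0)$ in case (i) and for $(\Pi_*,\mathcal I_*)$ in case (ii).

We use Le Cam's discretization argument. By Lemma 4, with probability tending to one, $\tilde\theta$ is one of a bounded number of grid points within $C_1\mu$ of $\theta$. It suffices to replace $\tilde\theta$ by any nonrandom sequence $\vartheta$ of such points and obtain an expansion whose leading term does not depend on $\vartheta$. From now on $V$ and $W_k$ are evaluated at $\vartheta$. Put $V^0=V(\theta)$, $U_k=RW_k(\theta)R$ and $r=R\boldsymbol f$.

*Step 1: properties of the weights.* We claim that, with $\Gamma$ and $\Gamma_l$ evaluated at $\theta$,

$$\|RX\|_F=\mathcal O_p(N^{1/2}),\quad\|V-V^0\|_F=\mathcal O_p(\lambda\mu N^{1/2}),\quad\|W_k\|_2\le\lambda,\quad\|W_k-W_k(\theta)\|_2\le\lambda\mu, \tag{13}$$

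$$\frac{V^{0\top}RX}N,\ \frac{V^{0\top}R\Gamma RV^0}N\xrightarrow{P}\Pi_\dagger,\qquad\frac{\operatorname{tr}(U_k\Gamma_l)}{2N},\ \frac{\operatorname{tr}(U_k\Gamma U_l\Gamma)}{2N}\xrightarrow{P}(\mathcal I_\dagger)_{kl}, \tag{14}$$

$$V^\top r=o_p(N^{1/2}),\qquad r^\top W_kr=o_p(N^{1/2}). \tag{15}$$

In both cases $S$ has rank at most $N/m$, so

$$\|U_k-W_k(\theta)\|_F\le2\|SW_k(\theta)\|_F\le\lambda(N/m)^{1/2}=o(N^{1/2}). \tag{16}$$

Consider case (i), and let $\phi_j$ be a column of $\Phi$. Under (C.3)(a), use $\|Su\|^2\le\|u\|_1^2/m$ and $\|\Omega\phi_j\|_1\le C_0\|\phi_j\|_1$. Under (C.3)(b), take expectations. Either way,

$$\|S\phi_j\|^2+\|S\Omega\phi_j\|^2=\mathcal O_p(Nm^{-1}\log^2N)=o_p(N).$$

By (10), the vector $\boldsymbol g_j=(g_j(t_i))_i$ satisfies $\|R\boldsymbol g_j\|^2\le Cm$. Thus $RX-\Phi$ and $RV^0-\Omega\Phi$ have Frobenius norm $o_p(N^{1/2})$. Together with (C.1), (C.3) and (16), this gives (13) and (14).

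Since $\alpha>1/4$ and $m=N^{o(1)}$, (10) gives $\|r\|^2=o(N^{1/2})$. As $\|W_k\|_2\le C$ in this case, the second part of (15) follows. The $j$th entry of $V^\top r$ is $(R\boldsymbol g_j)^\top\Omega(\vartheta)r+\phi_j^\top R\Omega(\vartheta)r$. The first term is $\mathcal O(m^{1/2}\|r\|)$. Under (a), the second is at most $C\|\phi_j\|_1\|r\|_\infty$, where $\|r\|_\infty\le C(mN^{-c_1})^\alpha$. Under (b), it is $\mathcal O_p(\|r\|)$. This proves (15).

Consider case (ii). Lemma 2(a) gives (13). Applying Lemma 3(b) to the normalized block indicators gives $\mathrm E_\sigma\|SV^0\|_F^2\le\lambda N/m=o(N)$. By this bound, (16) and the Frobenius bounds in Lemma 2(b), the factors $R$ may be removed from (14). By Lemma 3(a), the resulting quantities are within $\mathcal O_p(\lambda N^{-1/2})$ of their means. These means converge to the stated limits by Lemma 2(b) and (c).

Since $\|r\|_\infty\le C$, Lemma 3(b) bounds both terms in (15) by $\mathcal O_p(\lambda\delta_nN^{1/2})$, which suffices by (11). Finally, $\operatorname{tr}(RW_k)$ has mean zero. So Lemma 3(a) gives, in case (ii),

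$$(\tilde\tau-\tau)\operatorname{tr}(RW_kR)=\mathcal O_p(\lambda\mu N^{1/2})=o_p(N^{1/2}). \tag{17}$$

*Step 2: the regression coefficients.* We have $\hat\beta-\beta=(V^\top RX)^{-1}(V^\top r+V^\top R\varepsilon)$. Conditionally on the design, $(V-V^0)^\top R\varepsilon$ is centered with covariance bounded by $C\|V-V^0\|_F^2I$. Hence (13)–(15) give

$$N^{1/2}(\hat\beta-\beta)=\Pi_\dagger^{-1}N^{-1/2}V^{0\top}R\varepsilon+o_p(1). \tag{18}$$

*Step 3: the covariance parameters.* Put $b=\hat\beta-\beta=\mathcal O_p(N^{-1/2})$, so that $\hat e=R\varepsilon+r-RXb$. By (13),

$$r^\top W_kR\varepsilon,\ \ b^\top X^\top RW_kr=\mathcal O_p(\lambda\delta_nN^{1/2}),\qquad b^\top X^\top RW_kR\varepsilon,\ \ b^\top X^\top RW_kRXb=\mathcal O_p(\lambda).$$

With (15), this gives $\hat e^\top W_k\hat e=\varepsilon^\top RW_kR\varepsilon+o_p(N^{1/2})$. Define

$$F_k(\psi')=(2N)^{-1}\big[\operatorname{tr}\{RW_kR\,\Gamma(\psi',\tilde\tau)\}-\hat e^\top W_k\hat e\big].$$

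By (17), $\tilde\tau$ may be replaced by $\tau$ in $F_k(\psi)$. Replacing $RW_kR$ by $U_k$ in the centered quadratic form changes that form by $\mathcal O_p(\lambda\mu N^{1/2})$. Therefore

$$F_k(\psi)=-(2N)^{-1}\{\varepsilon^\top U_k\varepsilon-\operatorname{tr}(U_k\Gamma)\}+o_p(N^{-1/2})=\mathcal O_p(N^{-1/2}).$$

Let $\mathcal B$ be the closed ball of radius $\mu^{1/2}$ around $\tilde\psi$. By (C.1), (13) and (14), the Jacobian of $F$ equals $\mathcal I_\dagger+o_p(1)+\mathcal O(\lambda\mu^{1/2})$ uniformly on $\mathcal B$. Also $\|\psi-\tilde\psi\|\le C_1\mu$ and $N^{-1/2}=o(\mu)$. With probability tending to one, $\psi'\mapsto\psi'-\mathcal I_\dagger^{-1}F(\psi')$ is thus a contraction of $\mathcal B$ into itself. So (3) has a unique solution in $\mathcal B$. Integrating the Jacobian from $\psi$ to $\hat\psi$ gives

$$N^{1/2}(\hat\psi-\psi)=\mathcal I_\dagger^{-1}\Big(\frac{\varepsilon^\top U_k\varepsilon-\operatorname{tr}(U_k\Gamma)}{2N^{1/2}}\Big)_k+o_p(1). \tag{19}$$

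The leading terms of (18) and (19) do not involve $\vartheta$. Apply Lemma 5 to their linear combinations, with $Z=\Omega^{1/2}\varepsilon$. Its hypotheses follow from (14) and $\lambda N^{-1/2}\to0$. □

**Proof of Theorem 2.** Choose $w=(w_1,w_2)$ with $c^\top w=1$ that minimizes $\iota=w^\top\Sigma w$. If $c$ involves only $\theta$, take $w_1=0$; the covariates then play no role. Run (5) at $\theta_0$, for all $q$ coordinates, with $J=\lceil\log\log\log N\rceil$. Then $\lambda=o(\log N)$. Put $g=G^Jw_1$ and $H=\sum_kw_{2k}H_k^J$.

For fixed $u\in\mathbb R$, let $\eta_u=\eta_0+uN^{-1/2}w$. Independently of $(\sigma,\varepsilon)$, draw

$$\boldsymbol f=-uN^{-1/2}g+N^{-1/4}\xi,\qquad\xi\sim\mathcal N\big(0,(\log N)I-uH\big).$$

By Lemma 2(a), this covariance matrix is positive definite for large $n$. With probability tending to one, $\|\boldsymbol f\|_\infty\le CN^{-1/4}\log N$. On that event, the piecewise linear interpolant of $\boldsymbol f$, extended by constants, has Hölder seminorm at most

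$$2\|\boldsymbol f\|_\infty\{\min_i(t_{i+1}-t_i)\}^{-\alpha}\le N^{\alpha-1/4+o(1)}\to0.$$

Hence it belongs to $\mathcal H(\alpha,L)$. Let $P_u$ be the resulting marginal law of $(y,\sigma)$. Since $\ell$ is bounded, for each finite $\mathcal U\subset\mathbb R$ the supremum in the theorem is at least

$$\max_{u\in\mathcal U}\mathrm E_{P_u}\ell\big(|N^{1/2}(T_n-c^\top\eta_0)-u|\big)-o(1). \tag{20}$$

Under $P_u$, given $\sigma$, the vector $y$ is Gaussian with mean $X\beta_0+uN^{-1/2}(Xw_1-g)$ and covariance

$$\Xi_u=\Gamma(\theta_0+uN^{-1/2}w_2)+N^{-1/2}\{(\log N)I-uH\}.$$

Put $Z=\Xi_0^{-1/2}(y-X\beta_0)$ and

$$b=N^{-1/2}\Xi_0^{-1/2}(Xw_1-g),\qquad A=N^{-1/2}\Xi_0^{-1/2}\Big(\sum_kw_{2k}\Gamma_k-H\Big)\Xi_0^{-1/2}.$$

Then $\|A\|_2\le\lambda N^{-1/2}$ and $\|\Xi_0^{-1}-\Omega\|_2\to0$. By Lemmas 2 and 3(a), $\|b\|^2+\|A\|_F^2/2\to\iota$ in probability. By (C.1), the matrix $A_u=\Xi_0^{-1/2}\Xi_u\Xi_0^{-1/2}-I$ satisfies $\|A_u-uA\|_F=\mathcal O(N^{-1/2})$. Under $P_0$, $Z$ is standard normal and independent of $\sigma$, and

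$$\begin{aligned}\log\frac{dP_u}{dP_0}&=-\tfrac12\log\det(I+A_u)-\tfrac12(Z-ub)^\top(I+A_u)^{-1}(Z-ub)+\tfrac12\|Z\|^2\\&=u\big\{b^\top Z+\tfrac12(Z^\top AZ-\operatorname{tr}A)\big\}-\tfrac12u^2\iota+o_p(1).\end{aligned}$$

Here we expanded to second order in $A_u$ and used $Z^\top A_u^2Z=\operatorname{tr}A_u^2+o_p(1)$. The higher-order terms, and those involving both $b$ and $A_u$, are $\mathcal O_p(\|A_u\|_2)$. By Lemma 5, the family $(P_u)$ is locally asymptotically normal with information $\iota$.

Suppose that $\iota>0$. For such a family, the Hájek–Le Cam theorem [18, Theorem 3.11.5] states that the supremum over finite $\mathcal U$ of the lower limit of (20) is at least $\mathrm E\,\ell(|\mathcal N(0,1/\iota)|)$. This is the claim.

If $\iota=0$, then $P_u-P_0\to0$ in total variation. Take $k$ values of $u$ spaced $2a$ apart. Any estimate is at distance less than $a$ from at most one of them, so (20) is at least $(1-1/k)\ell(a)-o(1)$. Let $k$ and $a$ tend to infinity. □

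**Proof of Theorem 3.** The vector $\boldsymbol f$ is nonrandom and $L$-stable. By Lemma 3(a), $\bar X^\top X=\mathrm E_\sigma\bar X^\top\bar X+\mathcal O_p(N^{1/2})$ and $\bar X^\top\boldsymbol f=\mathcal O_p(N^{1/2})$. Also $\bar X^\top\varepsilon=\mathcal O_p(N^{1/2})$. Thus $\check\beta-\beta=\mathcal O_p(N^{-1/2})$. With $e=\boldsymbol f+\varepsilon$, it follows that $\|\check e-e\|=\mathcal O_p(1)$.

Since $\bar\Gamma$ is centered, $\mathrm E\,e^\top\bar\Gamma(\psi')e=\mathrm E_\sigma\operatorname{tr}\{\bar\Gamma(\psi')\bar\Gamma(\psi)\}$. So (9) equals

$$\mathrm E_\sigma\|\bar\Gamma(\psi')-\bar\Gamma(\psi)\|_F^2-\mathrm E_\sigma\|\bar\Gamma(\psi)\|_F^2-2\check Y(\psi'),$$

where $\check Y(\psi')=\check e^\top\bar\Gamma(\psi')\check e-\mathrm E\,e^\top\bar\Gamma(\psi')e$. Let $Y$ be the same process with $e$ in place of $\check e$. Then $\sup\|\nabla\check Y-\nabla Y\|=\mathcal O_p(N^{1/2})$.

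Every first or second derivative of $Y$ has the form $e^\top Ae-\mathrm E\,e^\top Ae$ with $A$ a $C$-stable matrix. Given $\sigma$, $e^\top Ae$ is a quadratic Gaussian polynomial with variance $\mathcal O(N)$ and mean $\boldsymbol f^\top A\boldsymbol f+\operatorname{tr}(A\Gamma)$. By Gaussian moment equivalence and Lemma 3(a), these derivatives have $L^k$ norm $\mathcal O(N^{1/2})$ for every $k$, uniformly on $\Psi$.

Morrey's inequality on the convex body $\Psi$, with $k>q$, now gives $\sup\|\nabla Y\|=\mathcal O_p(N^{1/2})$. Comparing (9) at $\check\psi$ and $\psi$ yields

$$c_0N\|\check\psi-\psi\|^2\le2\|\check\psi-\psi\|\sup\|\nabla\check Y\|=\|\check\psi-\psi\|\,\mathcal O_p(N^{1/2}).\qquad\square$$

**Proof of Theorem 4.** Work at $\theta_0$. Fix a direction $w$ in the $\psi$ coordinates, put $\Gamma_w=\sum_kw_k\Gamma_k$, and let $\varphi(H)$ be the second objective in (7). The value $\min_h\varphi(hI)$ converges to the quadratic form at $w$ of the Schur complement of the $\tau$-entry in $\mathcal I_0$.

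The minimizing $h$ is bounded, and $W=\Omega(\Gamma_w-hI)\Omega$ satisfies $\mathrm E_\sigma\operatorname{tr}W=0$. With $\mathcal L$ from the proof of Lemma 2,

$$0\le\varphi(hI)-\min_H\varphi(H)=\frac1{2N}\langle\mathrm E_\sigma W,\mathcal L^{-1}\mathrm E_\sigma W\rangle\le\frac CN\|\mathrm E_\sigma W\|_F^2.$$

It remains to show that the right side tends to zero.

Let $\Gamma^\circ$, $\Gamma_w^\circ$ and $W^\circ$ be the corresponding matrices when all times of round $b$ are moved to $(b-1)/B_n$ and the sites are listed in one fixed order. By equicontinuity and the summable envelope, $\Gamma$ differs from $(\Gamma^\circ_{\sigma(i)\sigma(j)})$ by $o(1)$ in $\|\cdot\|_\infty$, uniformly in $\sigma$. The same holds for $\Gamma_w$, and therefore for $\Omega$ and $W$. In particular $\|W^\circ\|_\infty\le C$. So it suffices to prove $\|\bar W\|_F^2=o(N)$, where $\bar W_{ij}=\mathrm E_\sigma W^\circ_{\sigma(i)\sigma(j)}$.

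For $i\ne j$, given $\sigma(i)$, the index $\sigma(j)$ is uniform on at least $M-1$ values. Hence $|\bar W_{ij}|\le C/(M-1)$. Since $\|\bar W\|_\infty\le C$, the off-diagonal entries contribute $\mathcal O(N/M)$.

The diagonal entries of $\bar W$ in round $b$ all equal $d_b=M^{-1}\operatorname{tr}W^\circ_{bb}$, where $W^\circ_{bb}$ is the $b$th diagonal block. The $d_b$ are bounded, and their average is $o(1)$.

Fix $\epsilon>0$. The matrices $\Gamma^\circ$ and $\Gamma_w^\circ$ are block Toeplitz. Approximate $(\Gamma^\circ)^{-1}$ by a polynomial in $\Gamma^\circ$, and then truncate both matrices to finitely many block diagonals. This approximates $W^\circ$ within $\epsilon$ in spectral norm, with degree and bandwidth independent of $n$. The diagonal blocks of the approximation coincide, except for a bounded number at either end. Thus all but a bounded number of the $d_b$ are within $2\epsilon$ of each other. Since $B_n\to\infty$ and $\epsilon$ is arbitrary, $B_n^{-1}\sum_bd_b^2\to0$. □
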